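# Wiretap Channels with Adaptive Quantum Taps: Secrecy Capacity with Public Discussion or a Deterministic Main Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the wiretap channel of Nafea and Yener, the wiretapper hears the codeword through a noisy channel and also taps $\alpha n$ of its $n$ symbols. This paper allows her to tap in superposition. After receiving her noisy observation, she runs an arbitrary quantum algorithm that makes $\alpha n$ adaptive unitary queries to the classical codeword. The alphabets are finite. Her noisy observation is classical or finite-dimensional quantum, and is independent of the receiver's given the input.

A single-letter formula for the semantic secrecy capacity is obtained for every discrete memoryless main channel when public discussion is allowed, and for every deterministic main channel when it is not. For noisy main channels without discussion, only upper and lower bounds are obtained. For binary inputs, XOR queries and a main channel of positive capacity, the formula is positive exactly when $\alpha$ is less than half the fidelity (Bhattacharyya coefficient) of the wiretapper's channel.

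Achievability rests on a soft-covering theorem that holds simultaneously for all query algorithms, including those that depend on the codebook. It has a sharp rate threshold and a doubly-exponentially small failure probability. The converse turns a solution of the quantum adversary bound into a memoryless attack with no loss in the tapping rate.

## I. Introduction

Wyner [1] and Csiszár and Körner [2] determined the secrecy capacity against a wiretapper who listens through a fixed noisy channel. Ozarow and Wyner [3] replaced the noise by a budget: their wiretapper reads a fraction $\alpha$ of the codeword, in positions that she selects. A noisy main channel was added in [4], and the resulting capacity was found in [5]. Nafea and Yener [6] then combined the two wiretappers. Theirs taps $\alpha n$ chosen symbols and hears the others through a channel $p_{V|X}$, and the secrecy capacity is

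$$
\max_{U-X-YV}\big[I(U;Y)-I(U;V)-\alpha I(U;X|V)\big]^+ . \tag{1}
$$

They asked for stronger wiretappers against whom information-theoretic security can still be proved.

In these models, and in their adaptive versions [7], [8], a tap returns one symbol. A wiretapper with coherent access to the device that holds the codeword can instead address a superposition of positions. Damgård, Funder, Nielsen and Salvail [9] introduced such attacks for secret sharing, and showed that a single superposition of corrupted sets halves the threshold for perfect secrecy. Van Dam [10] showed that $n/2+O(\sqrt n)$ quantum queries reveal an entire $n$-bit string. The noisy observation in [6] makes quantum taps more dangerous still, since the wiretapper only has to search for the positions where her observation is wrong. The leakage is then no longer a weighted average of a noisy and a noiseless observation.

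This paper determines the leakage. The wiretapper has unlimited computing power, knows the code, and makes $\alpha n$ adaptive unitary queries after receiving everything else. We show that the role of $I(U;V)+\alpha I(U;X|V)$ is taken by a single-letter concave program $\Lambda_\alpha$. For finite alphabets and conditionally independent channels, this gives the secrecy capacity in two settings:

- every discrete memoryless main channel, with public discussion;
- every deterministic main channel, including the noiseless channel of [3], without discussion.

For example, let the main channel be noiseless and binary, and let $p_{V|X}$ be binary symmetric with crossover probability $\delta\in(0,\frac12]$. By (1), classical taps leave a positive capacity for every $\alpha<1$. Quantum XOR queries do so exactly when $\alpha<\sqrt{\delta(1-\delta)}$.

The main difficulty is achievability. The proofs in [5], [6] take a union bound over exponentially many tapped sets. The covering lemma for quantum wiretap channels [11]–[13] treats one fixed channel. Here the wiretapper chooses among all quantum algorithms after seeing the codebook.

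One case is easy. For uniform inputs, no noisy observation and $U=X$, the amplitudes of every algorithm with standard queries lie in one small space of polynomials [14], and matrix concentration applies on that space. Ma, Tan and Wright [15] use a closely related subspace argument for quantum error correction. With side information, this space is too large to give the right rate. The multiplicative adversary method [16] and the direct product theorems [17], [18] handle more general inputs. They concern independent instances, however, and the direct product theorems lose a constant factor or more in the number of queries.

We combine a multiplicative potential of the kind used in [16], [17] with two further steps. A contour integral truncates the likelihood ratio in a way that does not depend on the algorithm. A commutator identity then transfers the bound on the truncation error from independent inputs to a fixed codebook. The result is a soft-covering theorem for all quantum query algorithms with the exact rate threshold. To our knowledge, neither this theorem nor the general capacity formula was known.

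The feasible set of $\Lambda_\alpha$ is the adversary bound for state conversion [19], in the exact form due to Belovs and Yolcu [20]; see also [21]. The converse runs their algorithm on all symbols in parallel and truncates it as in [10]. It then applies the secret-key converse of [22], [23] under a change of measure, in the manner of [24].

Section II defines the model and Section III states the results. Achievability and the converse are proved in Sections IV and V. Sections VI and VII discuss the results and conclude. The Appendices prove the supporting lemmas and the corollaries.

## II. Channel Model and Definitions

Logarithms are natural and $h$ is the binary entropy function. Bold letters denote sequences of length $n$. The symbols $H$, $I$ and $\mathbb D$ denote entropy, mutual information and relative entropy, classical or quantum. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_1$ for the trace or $\ell_1$ norm, and $\preceq$ for the semidefinite order. All alphabets are finite and all Hilbert spaces are finite-dimensional. Identity factors in tensor products are omitted. Powers and logarithms of positive operators are taken on their supports.

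### A. The wiretapper

The main channel is a discrete memoryless channel (DMC) $p_{Y|X}$. On input $x$, the wiretapper receives a system $V$ in a state $\omega_x$, independently of everything else. A DMC $p_{V|X}$ is the case of diagonal $\omega_x$.

The taps are specified by unitaries $\{O_x\}_{x\in\mathcal X}$ on a probe space $P$. When the codeword is $\mathbf x$, one *tap* applies

$$
|0\rangle\langle 0|\otimes I+\sum_{i=1}^n|i\rangle\langle i|\otimes O_{x_i} \tag{2}
$$

to an index register and the probe. The *standard tap* has $\mathcal X=\mathbb Z_q$ and $O_x|b\rangle=|b+x\rangle$. With the index in a basis state, it reads one symbol, as in [3], [6].

A *strategy* starts from $V^n$, together with the index, the probe and a memory of any size, the last three in a fixed pure state. It alternates arbitrary unitaries on these registers with at most $\alpha n$ taps, where $\alpha\ge0$. Measurements and randomization are included, since they can be deferred. The strategy may depend on the code and on all public messages. Its final system is denoted by $Z$. The taps do not affect the legitimate terminals, so nothing is lost by making them at the end.

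### B. Codes and capacities

A code *without discussion* consists of a stochastic encoder from a message $M\in\{1,\dots,\lceil e^{nR_s}\rceil\}$ to $\mathbf X$, and a decoder from $\mathbf Y$ to $\hat M$.

In a code *with public discussion*, the terminals have independent, finite-valued private randomness. They may exchange a finite number of public messages before each channel use and after the last. Each input, public message and estimate is a function of what its sender knows at the time. The transcript is denoted by $F$, and is empty when there is no discussion.

The rate $R_s$ is achievable if the maximal error probability tends to zero and

$$
\sup_{p_M}\ \sup_{\text{strategies}} I(M;FZ)\longrightarrow 0 . \tag{3}
$$

This is semantic secrecy. The capacities without and with discussion are $\mathsf C_s(\alpha)$ and $\mathsf C_{pd}(\alpha)$.

### C. The single-letter leakage

Fix purifications $\varphi_x\in E\otimes V$ of the states $\omega_x$. Given an input distribution $p$, delete the letters of probability zero and define

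$$
\mathcal H=\mathbb C^{\mathcal X}\otimes E,\qquad 
\psi_p=\sum_x\sqrt{p(x)}\,|x\rangle\otimes\varphi_x,\qquad 
\rho_p=\operatorname{Tr}_V\psi_p\psi_p^\dagger .
$$

Let $O=\sum_x|x\rangle\langle x|\otimes I_E\otimes O_x$, acting on $\mathcal H\otimes P$. Define the compact convex set

$$
\mathcal K_\alpha(p)=\Big\{\rho=\rho_p+\operatorname{Tr}_P\big(O\Omega O^\dagger-\Omega\big):\ \ \Omega\succeq0,\ \ \operatorname{Tr}\Omega\le\alpha,\ \ \rho\succeq0\Big\}. \tag{4}
$$

The system $\mathcal H$ purifies the wiretapper's view of one symbol. As in [20], $\Omega$ represents the sum over time of the states on which she makes a tap, so $\operatorname{Tr}\Omega$ is an expected number of taps.

Call a state $\rho$ on $\mathcal H$ *admissible* if $\operatorname{Tr}\langle x|\rho|x\rangle=p(x)$ for all $x$. Each $\rho\in\mathcal K_\alpha(p)$ has the same diagonal blocks as $\rho_p$ and is therefore admissible. A purification of an admissible state has the form $\sum_x\sqrt{p(x)}|x\rangle\otimes\chi_x$, with unit vectors $\chi_x\in E\otimes Z$. It defines a channel

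$$
x\mapsto\tau_x=\operatorname{Tr}_E\chi_x\chi_x^\dagger,
$$

which is unique up to an isometry on $Z$. For $p_{UX}$ with marginal $p_X=p$, let $I(U;Z)_\rho$ be the mutual information of $\sum_{u,x}p(u,x)|u\rangle\langle u|\otimes\tau_x$. The leakage is

$$
\Lambda_\alpha(p_{UX})=\max_{\rho\in\mathcal K_\alpha(p_X)}I(U;Z)_\rho . \tag{5}
$$

To write the objective explicitly, put

$$
L_u=\sum_x\frac{p(x|u)}{p(x)}|x\rangle\langle x|\otimes I_E,\qquad \rho_u=L_u^{1/2}\rho L_u^{1/2}.
$$

Then $\sum_up(u)L_u=I$. Applying $L_u^{1/2}$ to a purification of $\rho$ gives a pure state with marginals $\rho_u$ and $\sum_xp(x|u)\tau_x$. Hence

$$
I(U;Z)_\rho=f(\rho):=H(\rho)-\sum_up(u)H(\rho_u). \tag{6}
$$

Appendix A shows that $f$ is concave.

We use the following continuity bound several times [25]. If $\frac12\|\rho_{AB}-\sigma_{AB}\|_1\le\eta\le1$, then

$$
|H(A|B)_\rho-H(A|B)_\sigma|\le2\eta\log\dim A+(1+\eta)\,h\!\Big(\frac{\eta}{1+\eta}\Big). \tag{7}
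$$

The bound does not depend on the dimension of $B$.

## III. Main Results

The three theorems hold for all $\alpha\ge0$, all states $\{\omega_x\}$ and all unitaries $\{O_x\}$ in the model of Section II.

**Theorem 1.** *For every DMC $p_{Y|X}$, the secrecy capacity with public discussion is*

$$
\mathsf C_{pd}(\alpha)=\sup_{p_X}\big[I(X;Y)-\Lambda_\alpha(p_{YX})\big]
=\sup_{p_X}\ \min_{\rho\in\mathcal K_\alpha(p_X)}I(X;Y|Z)_\rho . \tag{8}
$$

*Two public messages suffice. The converse holds even if one requires only a uniform message, vanishing average error, and leakage $o(n)$.*

The two expressions in (8) agree because $Y$ and $Z$ are independent given $X$.

**Theorem 2.** *For every DMC $p_{Y|X}$, the secrecy capacity without discussion satisfies*

$$
\sup_{U-X-Y}\big[I(U;Y)-\Lambda_\alpha(p_{UX})\big]\ \le\ \mathsf C_s(\alpha)\ \le\ \mathsf C_{pd}(\alpha). \tag{9}
$$

*If $Y$ is a function of $X$, the bounds coincide and*

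$$
\mathsf C_s(\alpha)=\sup_{p_X}\ \min_{\rho\in\mathcal K_\alpha(p_X)}H(Y|Z)_\rho . \tag{10}
$$

Both theorems rest on a covering theorem. Fix $p_{UX}$. Let $\mathcal C=(\mathbf u_1,\dots,\mathbf u_N)$ consist of $N=\lceil e^{nR}\rceil$ independent draws from $p_U^n$. For a strategy $\mathcal A$, let $\tau^{\mathcal A}_{\mathbf x}$ be its final state when the codeword is $\mathbf x$. Define

$$
\Delta(\mathcal C)=\sup_{\mathcal A}\Big\|\frac1N\sum_{j=1}^N\sum_{\mathbf x}p^n(\mathbf x|\mathbf u_j)\,\tau^{\mathcal A}_{\mathbf x}-\sum_{\mathbf x}p^n(\mathbf x)\,\tau^{\mathcal A}_{\mathbf x}\Big\|_1 . \tag{11}
$$

The supremum is taken after the codebook is drawn.

**Theorem 3.**

1. *If $R>\Lambda_\alpha(p_{UX})$, there is $c>0$ such that $\mathbb P\big(\Delta(\mathcal C)>e^{-cn}\big)\le\exp(-e^{cn})$ for all large $n$.*
2. *If $0\le R<\Lambda_\alpha(p_{UX})$, there is $c>0$ such that $\mathbb P\big(\Delta(\mathcal C)\ge c\big)\to1$.*

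**Proof of Theorems 1–3.** Section IV proves the first part of Theorem 3 and the lower bounds on both capacities. Section V proves the remaining statements. ∎

**Remark 1.** For $\alpha=0$ we have $\Lambda_0=I(U;V)$. For classical $V$, the lower bound in (9) is then the Csiszár–Körner capacity. For standard taps and $\alpha\le1$, the choice $\Omega=\alpha\rho_p\otimes|0\rangle\langle0|$ reads the symbol with probability $\alpha$. It gives $\Lambda_\alpha\ge I(U;V)+\alpha I(U;X|V)$, the leakage in (1).

The following corollaries are proved in Appendix D.

**Corollary 1.** *Let the input be binary and the taps standard, and suppose that $p_{Y|X=0}\ne p_{Y|X=1}$. Let $\Phi=\|\sqrt{\omega_0}\sqrt{\omega_1}\|_1$. Then*

$$
\mathsf C_{pd}(\alpha)>0\iff\alpha<\Phi/2 .
$$

*The same holds for $\mathsf C_s(\alpha)$ if the main channel is noiseless.*

For classical $V$, $\Phi=\sum_v\sqrt{p(v|0)p(v|1)}$ is the Bhattacharyya coefficient.

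**Corollary 2.** *Let the taps be standard. Let $p_{Y|X}$ and $p_{V|X}$ be binary symmetric, with crossover probabilities $\nu\in[0,\frac12]$ and $\delta\in(0,\frac12]$. Put*

$$
\xi=\delta(1-\nu)+\nu(1-\delta),\qquad 
c_\alpha=\Big[1-\frac{\alpha}{\sqrt{\delta(1-\delta)}}\Big]^+,
$$

$$
s_\alpha(t)=h\Big(\tfrac12-\tfrac12\sqrt{1-4t(1-t)(1-c_\alpha^2)}\Big).
$$

*Then*

$$
\mathsf C_{pd}(\alpha)=h(\xi)-h(\nu)-s_\alpha(\delta)+(1-\xi)\,s_\alpha\!\Big(\frac{\delta\nu}{1-\xi}\Big)+\xi\, s_\alpha\!\Big(\frac{\delta(1-\nu)}{\xi}\Big). \tag{12}
$$

*For $\nu=0$, this gives $\mathsf C_s(\alpha)=h(\delta)-s_\alpha(\delta)$.*

**Corollary 3.** *For a noiseless $q$-ary main channel, standard taps and no observation $V$,*

$$
\mathsf C_s(\alpha)=\log q-h(\alpha)-\alpha\log(q-1),\qquad 0\le\alpha\le1-1/q,
$$

*and $\mathsf C_s(\alpha)=0$ for larger $\alpha$.*

**Remark 2.** Corollary 3 is the easy case described in the Introduction. The Ozarow–Wyner line $(1-\alpha)\log q$ becomes the Gilbert–Varshamov curve. For $q=2$ the curve vanishes at $\alpha=\frac12$, in agreement with [10].

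## IV. Achievability

Fix $p_{UX}$ with marginal $p$, and write $\Lambda=\Lambda_\alpha(p_{UX})$. We analyze a strategy by running it on the purified input $\Psi_0=\psi_p^{\otimes n}\otimes|0\rangle$, where $|0\rangle$ is the initial state of the wiretapper's other registers. A tap becomes the unitary

$$
\widehat O=|0\rangle\langle0|\otimes I+\sum_{i=1}^n|i\rangle\langle i|\otimes O^{(i)},
$$

where $O^{(i)}$ acts on the $i$th copy of $\mathcal H$ and on the probe. A vector $\Psi\in\mathcal H^{\otimes n}\otimes Z$ is *reachable* if some strategy produces it from $\Psi_0$. In particular, every intermediate state of a strategy is reachable.

Let $L_{\mathbf u}=\bigotimes_iL_{u_i}$. This operator commutes with $\widehat O$. If $\mathcal A$ produces $\Psi$, then $L_{\mathbf u}^{1/2}\Psi$ is a unit vector whose marginal on $Z$ is $\sum_{\mathbf x}p^n(\mathbf x|\mathbf u)\tau_{\mathbf x}^{\mathcal A}$.

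Write $\mathbb E$ for expectation over $\mathbf u\sim p_U^n$, and $\mathbb E_{\mathcal C}$ for the average over the $N$ words of a given codebook. For a family of vectors $v_{\mathbf u}$, define the norms

$$
\|v_{\mathbf u}\|_{\mathbb E}=\big(\mathbb E\|v_{\mathbf u}\|^2\big)^{1/2},\qquad
\|v_{\mathbf u}\|_{\mathcal C}=\big(\mathbb E_{\mathcal C}\|v_{\mathbf u}\|^2\big)^{1/2}.
$$

The proof has four steps.

1. We bound the leakage by a single-letter observable whose growth under a tap is controlled.
2. We deduce a bound on exponential moments that holds for all reachable vectors.
3. We split $L_{\mathbf u}^{1/2}$ into a part of controlled norm and a tail that is small in $\|\cdot\|_{\mathbb E}$ on every reachable vector.
4. We show that the tail is also small in $\|\cdot\|_{\mathcal C}$, even when the strategy depends on $\mathcal C$.

### A. Useful Lemmas

For a positive definite admissible state $\sigma$, let $\sigma_u=L_u^{1/2}\sigma L_u^{1/2}$ and

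$$
\Gamma_\sigma=\sum_up(u)L_u^{1/2}(\log\sigma_u)L_u^{1/2}-\log\sigma . \tag{13}
$$

**Lemma 1.** *For every $\epsilon>0$, there are a positive definite admissible $\sigma$, a Hermitian operator $\Gamma$ on $\mathcal H$, and $\beta\ge0$ such that*

$$
\Gamma\succeq\Gamma_\sigma,\qquad O^\dagger\Gamma O\preceq\Gamma+\beta I,\qquad \operatorname{Tr}(\Gamma\rho_p)+\alpha\beta\le\Lambda+\epsilon . \tag{14}
$$

**Proof.** See Appendix A. ∎

With this $\sigma$, define the entire operator-valued functions

$$
G_u(z)=\sigma_u^{\,z}L_u^{1/2}\sigma^{-z},\qquad G_{\mathbf u}(z)=\bigotimes_{i=1}^nG_{u_i}(z).
$$

They satisfy $G_{\mathbf u}(0)=L_{\mathbf u}^{1/2}$. If all the operators commuted, $G_{\mathbf u}(z)$ would equal $L_{\mathbf u}^{1/2+z}$. The next lemma would then bound the moment generating function of an information density.

**Lemma 2.** *On the line $\operatorname{Re}z=-\frac12$ we have $\|G_{\mathbf u}(z)\|\le1$. There are also constants $a,z_0>0$, independent of $n$, such that for every reachable $\Psi$ and every $z=s+it$ with $0<s\le z_0$,*

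$$
\|G_{\mathbf u}(z)\Psi\|_{\mathbb E}\le e^{asn}. \tag{15}
$$

*If in addition $|z|\le z_0$, then*

$$
\|G_{\mathbf u}(z)\Psi\|_{\mathbb E}\le \exp\!\big(ns(\Lambda+\epsilon)+na|z|^2\big). \tag{16}
$$

**Proof.** See Appendix B. ∎

**Lemma 3.** *For every $\epsilon>0$ there is $c>0$ with the following property. For all large $n$, there are operators $K_{\mathbf u},T_{\mathbf u}$ on $\mathcal H^{\otimes n}$, not depending on the strategy, such that*

$$
L_{\mathbf u}^{1/2}=K_{\mathbf u}+T_{\mathbf u},\qquad \|K_{\mathbf u}\|^2\le e^{n(\Lambda+3\epsilon)}\quad\text{for all }\mathbf u,
$$

*and $\|T_{\mathbf u}\Psi\|_{\mathbb E}\le e^{-cn}$ for every reachable $\Psi$.*

**Proof.** See Appendix C. ∎

The last lemma is a form of the operator Chernoff bound [11].

**Lemma 4.** *Let $D_1,\dots,D_N$ be i.i.d. $d\times d$ matrices with $0\preceq D_j\preceq\vartheta I$ and mean $\bar D$, and let $0<\eta\le1$. With probability at least $1-2d\exp(-N\eta^2/(3\vartheta))$,*

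$$
-\eta(\bar D+I)\preceq\frac1N\sum_jD_j-\bar D\preceq\eta(\bar D+I).
$$

**Proof.** The matrix Bernstein inequality [26, Theorem 1.4] concerns independent, centered, Hermitian $d\times d$ matrices $X_j$ with $\|X_j\|\le\vartheta$ and $\|\sum_j\mathbb EX_j^2\|\le v$. It gives

$$
\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2/2}{v+\vartheta t/3}\Big).
$$

The matrices $(\bar D+I)^{-1/2}D_j(\bar D+I)^{-1/2}$ lie between $0$ and $\vartheta I$ and have mean at most $I$. Their second moments are therefore at most $\vartheta I$. Center them and take $v=N\vartheta$ and $t=N\eta$. ∎

### B. Proof of Theorem 3, Part 1

Choose $\epsilon>0$ with $R\ge\Lambda+4\epsilon$ and apply Lemma 3. We may decrease $c$ so that $4c\le\epsilon/2$. Put $\delta=e^{-cn}$ and $\kappa^2=e^{n(\Lambda+3\epsilon)}$.

The norm of $T_{\mathbf u}$ may be too large for Lemma 4. Its commutator with a tap is better behaved. Since $L_{\mathbf u}^{1/2}$ commutes with $\widehat O$,

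$$
C_{\mathbf u}:=T_{\mathbf u}\widehat O-\widehat OT_{\mathbf u}=\widehat OK_{\mathbf u}-K_{\mathbf u}\widehat O,
\qquad\text{so}\qquad\|C_{\mathbf u}\|\le2\kappa . \tag{17}
$$

Also, $\|T_{\mathbf u}\Psi_0\|\le1+\kappa\le2\kappa$.

Apply Lemma 4, with $\vartheta=4\kappa^2$ and $\eta=\delta^2$, to each of the three families

$$
K_{\mathbf u}^\dagger K_{\mathbf u},\qquad C_{\mathbf u}^\dagger C_{\mathbf u},\qquad\|T_{\mathbf u}\Psi_0\|^2 .
$$

None of them depends on the strategy or involves its memory. Their dimensions are at most $d_n=(n+1)(\dim P)(\dim\mathcal H)^n$. All three conclusions therefore hold except with probability

$$
6d_n\exp\Big(-\frac{N\delta^4}{12\kappa^2}\Big)\le6d_n\exp\big(-e^{\epsilon n/2}/12\big). \tag{18}
$$

Fix a codebook for which they hold. Now take any strategy, with $\mu\le\alpha n$ taps and final vector

$$
\Psi=W_\mu\widehat OW_{\mu-1}\cdots\widehat OW_0\Psi_0 .
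$$

Let $\Psi_t$ be the vector just before tap $t$. The unitaries $W_t$ act on $Z$ and commute with $T_{\mathbf u}$. Moving $T_{\mathbf u}$ to the right through the product gives

$$
T_{\mathbf u}\Psi=W_\mu\widehat O\cdots\widehat OW_0\,T_{\mathbf u}\Psi_0+\sum_{t=1}^{\mu}W_\mu\widehat O\cdots\widehat OW_t\;C_{\mathbf u}\Psi_t . \tag{19}
$$

Both $\Psi_t$ and $\widehat O\Psi_t$ are reachable. By Lemma 3 and the definition of $C_{\mathbf u}$, we have $\|C_{\mathbf u}\Psi_t\|_{\mathbb E}\le2\delta$. The operator inequality for $C_{\mathbf u}^\dagger C_{\mathbf u}$ holds on every vector, so

$$
\|C_{\mathbf u}\Psi_t\|_{\mathcal C}^2\le(1+\delta^2)\,4\delta^2+\delta^2\le9\delta^2 .
$$

Likewise $\|T_{\mathbf u}\Psi_0\|_{\mathcal C}\le3\delta$. The triangle inequality in (19) now yields

$$
\|T_{\mathbf u}\Psi\|_{\mathcal C}\le\delta':=3(\alpha n+1)\delta . \tag{20}
$$

For an operator $D$ on $\mathcal H^{\otimes n}$, let $\mathcal N(D)=\operatorname{Tr}_{\mathcal H^{\otimes n}}(D\,\Psi\Psi^\dagger)$. This map is positive. The two states in (11) are $\mathcal N(\mathbb E_{\mathcal C}L_{\mathbf u})$ and $\mathcal N(\mathbb EL_{\mathbf u})$.

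For a unit vector $v$ and any vector $w$, we have $\|vv^\dagger-ww^\dagger\|_1\le2\|v-w\|+\|v-w\|^2$. Take $v=L_{\mathbf u}^{1/2}\Psi$ and $w=K_{\mathbf u}\Psi$, and average. Then (20) and Lemma 3 give

$$
\big\|\mathcal N\big(\mathbb E_{\mathcal C}[L_{\mathbf u}-K_{\mathbf u}^\dagger K_{\mathbf u}]\big)\big\|_1\le2\delta'+\delta'^2,\qquad
\big\|\mathcal N\big(\mathbb E[L_{\mathbf u}-K_{\mathbf u}^\dagger K_{\mathbf u}]\big)\big\|_1\le2\delta+\delta^2 .
$$

Finally, $-D'\preceq D\preceq D'$ implies $\|D\|_1\le\operatorname{Tr}D'$. The operator inequality for $K_{\mathbf u}^\dagger K_{\mathbf u}$ therefore gives

$$
\big\|\mathcal N\big(\mathbb E_{\mathcal C}K_{\mathbf u}^\dagger K_{\mathbf u}-\mathbb EK_{\mathbf u}^\dagger K_{\mathbf u}\big)\big\|_1
\le\delta^2\big(\|K_{\mathbf u}\Psi\|_{\mathbb E}^2+1\big)\le5\delta^2,
$$

because $\|K_{\mathbf u}\Psi\|_{\mathbb E}\le1+\delta$. Adding the three bounds shows that $\Delta(\mathcal C)=O(ne^{-cn})$. Together with (18), this proves Part 1 with a smaller constant $c$. ∎

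### C. The Lower Bound in Theorem 2

Choose $R>\Lambda_\alpha(p_{UX})$ and $R_s>0$ with $R_s+R<I(U;Y)$. For each of $2\lceil e^{nR_s}\rceil$ messages, draw an independent codebook of size $N$. The encoder picks a uniform word from the codebook of its message and passes it through $p_{X|U}^n$.

By the channel coding theorem, the expected average error probability tends to zero. By Theorem 3 and a union bound, with probability tending to one every codebook has $\Delta\le e^{-cn}$. Fix a realization with both properties and discard the worse half of the messages. The maximal error probability then tends to zero.

For every strategy, the wiretapper's states for all messages are within $e^{-cn}$ of one common state. By (7), $I(M;Z)=O(ne^{-cn})$, uniformly in the strategy and in $p_M$. ∎

### D. The Lower Bound in Theorem 1

Take $U=Y$. Choose $R>\Lambda_\alpha(p_{YX})$ and $R_s>0$ with $R_s+R<I(X;Y)$, and choose $R_0>H(Y)$. Draw independent words $\mathbf y(f_1,k,j)\sim p_Y^n$, where the three indices have rates $R_0$, $R_s$ and $R$. As in [6], [27], [28], we compare two protocols.

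*Protocol A (ideal).* The triple $(F_1,K,J)$ is uniform, $\mathbf Y=\mathbf y(F_1,K,J)$, and $\mathbf X$ is the output of $p_{X|Y}^n$ on input $\mathbf Y$.

*Protocol B (actual).* The transmitter sends $\mathbf X\sim p_X^n$. The receiver picks $(F_1,K,J)$ uniformly among the triples whose word equals $\mathbf Y$, or arbitrarily if there is none.

There is a realization of the words with the following three properties.

1. The two joint laws are exponentially close in total variation. Their conditional laws given $\mathbf Y$ agree. The laws of $\mathbf Y$ are exponentially close in expectation, by classical soft covering [27] for the identity channel at a rate above $H(Y)$.
2. In Protocol A, an estimate $\hat K(\mathbf X,F_1)$ equals $K$ except with exponentially small probability. Given $F_1$, the words form a random code of rate $R_s+R<I(X;Y)$ for the channel $p_{X|Y}$.
3. Every codebook $\{\mathbf y(f_1,k,j)\}_j$ has $\Delta\le e^{-cn}$, by Theorem 3 and a union bound.

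The terminals run Protocol B. The receiver announces $F_1$. The transmitter announces $F_2=M+\hat K$, modulo the number of messages. The receiver outputs $F_2-K$. The error probability is exponentially small for every message.

Fix a message $m$. Replacing Protocol B by Protocol A, and $\hat K$ by $K$, changes the law of $(\mathbf X,F_1,F_2)$ by an exponentially small amount. After this replacement, $(F_1,F_2)$ is uniform. Given its value $(f_1,f_2)$, the sequence $\mathbf X$ is generated from the codebook with indices $(f_1,f_2-m)$.

Whichever strategy the wiretapper selects on seeing $(f_1,f_2)$, property 3 puts her state within $e^{-cn}$ of that strategy's state on i.i.d. inputs. The latter does not depend on $m$. Hence (3) follows from (7). ∎

## V. Converse

We first show that the wiretapper can realize the leakage (5) on all symbols at once, within her fixed budget.

**Lemma 5.** *Fix $p_{UX}$ and $\epsilon>0$. There are a channel $x\mapsto\tau_x$, defined on all of $\mathcal X$, and a number $\zeta>0$ with the following properties.*

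1. *Its output $Z$ satisfies $I(U;Z)\ge\Lambda_\alpha(p_{UX})-\epsilon$.*
2. *For large $n$, a strategy with at most $\alpha n$ taps produces $\bigotimes_i\tau_{x_i}$ on part of its registers, up to $o(1)$ in trace norm. The error is uniform over all $\mathbf x$ whose type is within $\zeta$ of $p_X$ in $\ell_1$.*

**Proof.** For $\alpha=0$, take $\tau_x=\omega_x$. Suppose $\alpha>0$. Scale an optimal $\Omega$ down slightly. By convexity of (4) and continuity of $f$, this gives a feasible pair $(\rho,\Omega)$ with $\operatorname{Tr}\Omega<\alpha$ and $f(\rho)\ge\Lambda_\alpha-\epsilon/2$.

*One symbol.* We use the catalyst construction of [20]. Let $w\in\mathcal H\otimes P\otimes P'$ purify $\Omega$. Let $\chi\in\mathcal H\otimes Z_0$ purify $\rho$, where $Z_0$ contains $V$. Equation (4) says that $\psi_p\oplus Ow$ and $\chi\oplus w$ have the same marginal on $\mathcal H$. Hence there is a unitary $S$ on $Z_0\oplus(P\otimes P')$ with

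$$
S(\psi_p\oplus Ow)=\chi\oplus w . \tag{21}
$$

The wiretapper uses the space $(\mathbb C^r\otimes Z_0)\oplus(P\otimes P')$. Its first summand consists of $r$ slots, and we call the second summand *active*. She spreads her observation uniformly over the slots, so that the joint state is $r^{-1/2}\sum_t|t\rangle\otimes\psi_p$. In step $t=1,\dots,r$, she applies $O$ to the active summand. She then applies $S$ to the direct sum of slot $t$ and the active summand.

If the active summand initially held $w/\sqrt r$, then by (21) each step would convert one slot from $\psi_p$ to $\chi$ and restore $w/\sqrt r$. By unitarity, the actual final vector is within $2\|w\|/\sqrt r$ of $r^{-1/2}\sum_t|t\rangle\otimes\chi$. Let $\tau_x$ be her final state when the procedure is run on the letter $x$. By (7), the first claim holds for large $r$.

*The cost.* Let $v_t/\sqrt r$ be the actual active component after step $t$. Let $\Pi$ be the projection onto the active summand, and let $Q=\Pi SO$, a contraction on $\mathcal H\otimes P\otimes P'$. Then

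$$
v_0=0,\qquad v_t=\Pi S\psi_p+Qv_{t-1},\qquad w=\Pi S\psi_p+Qw .
$$

It follows that $v_t=w-Q^tw$.

Let $\mathcal U$ be the span of the eigenvectors of $Q$ whose eigenvalues have modulus one. Since $Q$ is a finite-dimensional contraction, $\mathcal U$ reduces $Q$, the restriction of $Q$ to $\mathcal U$ is unitary, and $Q^t\to0$ on $\mathcal U^\perp$.

For $v\in\mathcal U$ we have $\|Qv\|=\|v\|$, so $S(0\oplus Ov)=0\oplus Qv$. This vector is orthogonal to $S(\psi_p\oplus0)$. Since $Q\mathcal U=\mathcal U$, we get $\Pi S\psi_p\in\mathcal U^\perp$, and hence $v_t\in\mathcal U^\perp$ for all $t$. Let $w'$ be the projection of $w$ onto $\mathcal U^\perp$. Then $v_t=w'-Q^tw'\to w'$.

The active weights $\ell_t=\|v_{t-1}\|^2/r$ therefore satisfy

$$
\lim_{r\to\infty}\sum_{t=1}^r\ell_t=\|w'\|^2\le\operatorname{Tr}\Omega<\alpha .
$$

Fix a large $r$, and then fix $\zeta>0$ with $\sum_t\ell_t+3r\zeta\le\alpha$.

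*All symbols.* Consider an ideal run of this procedure on all $n$ symbols in parallel. On input $\mathbf x$ its state is a product state. Before step $t$, symbol $i$ is active with a probability $\ell_t(x_i)\in[0,1]$, where $\sum_xp(x)\ell_t(x)=\ell_t$. Suppose that the type of $\mathbf x$ is within $\zeta$ of $p_X$. By Hoeffding's inequality, the component with more than

$$
\mu_t=\lceil n(\ell_t+2\zeta)\rceil
$$

active symbols has norm at most $e^{-\zeta^2n}$.

On the orthogonal complement of that component, step $t$ can be carried out exactly with $\mu_t$ taps. For $j=1,\dots,\mu_t$, the wiretapper coherently writes the position of the $j$th active symbol into the index register, or writes $0$ if there is none. She swaps that symbol's probe into $P$, taps, and swaps it back. The set of active symbols has not changed, so she can erase the index. She then applies $S$ at every symbol.

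By the triangle inequality over the $r$ steps, the final vector is within $2re^{-\zeta^2n}$ of the ideal one. The number of taps is $\sum_t\mu_t\le\alpha n$ for large $n$. ∎

### A. The Upper Bound in Theorem 1

The attack in Lemma 5 is tailored to one input type. The type of $\mathbf X$ may be random and may depend on the discussion. We therefore condition on it.

Consider codes of rate $R_s$ with a uniform message, vanishing average error, and leakage $o(n)$ against all strategies. Since the simplex is compact, there are a subsequence and a distribution $p$ with the following property. For every neighborhood of $p$, the probability that the type of $\mathbf X$ lies in it has a positive lower limit. Any point in the support of a weak limit of the laws of the type will do. We work along this subsequence.

Let $p_{XY}=p\,p_{Y|X}$. Apply Lemma 5 with $U=Y$ and some $\epsilon>0$, and take $0<\zeta'\le\zeta$. Let $\mathcal E$ be the event that the joint type of $(\mathbf X,\mathbf Y)$ is within $\zeta'$ of $p_{XY}$. The variables

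$$
\mathbb 1\{X_i=x,Y_i=y\}-\mathbb 1\{X_i=x\}\,p(y|x)
$$

are bounded martingale differences, so their averages tend to zero in probability. Hence $\mathbb P(\mathcal E)\ge e^{-b}$ for some constant $b$ and all large $n$. A prime will denote a quantity computed under $\mathbb P'=\mathbb P(\cdot\,|\mathcal E)$.

Let $A$ consist of $M$ and the transmitter's randomness. Let $B_0$ be the receiver's randomness, and let $B_i=(B_0,Y^i)$. Let $Z^n$ be in the state $\bigotimes_i\tau_{X_i}$ given all the classical variables.

Under $\mathbb P'$ the error probability still vanishes, and $H'(M)\ge nR_s-b$. For the actual output $Z$ of the attack,

$$
e^{-b}I'(M;FZ)\le I(M;FZ)+\log2=o(n).
$$

Lemma 5 and (7) then give $I'(M;FZ^n)=o(n)$. By Fano's inequality,

$$
nR_s\le H'(M|FZ^n)+o(n)\le I'(A;B_n|FZ^n)+o(n). \tag{22}
$$

We follow the quantity $I'(A;B_i|\tilde FZ^i)$ through the protocol, where $\tilde F$ is the transcript so far. A public message is a function of $(A,\tilde F)$ or of $(B_i,\tilde F)$. By the chain rule and strong subadditivity, it does not increase this quantity.

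At channel use $i$, the sequence $X^i$ is a function of $(A,\tilde F)$, and $\tilde F$ is a function of $(A,B_{i-1})$. Given $(A,\tilde F)$, the systems $Z^i$ are thus in a fixed product state, independent of the other variables. This remains true under $\mathbb P'$. Therefore

$$
\begin{aligned}
I'(A;B_i|\tilde FZ^i)&=I'(A;B_{i-1}|\tilde FZ^i)+I'(A;Y_i|B_{i-1}\tilde FZ^i)\\
&\le I'(AZ_i;B_{i-1}|\tilde FZ^{i-1})+H'(Y_i|Z_i)-H'(Y_i|AB_{i-1})\\
&=I'(A;B_{i-1}|\tilde FZ^{i-1})+H'(Y_i|Z_i)-H'(Y_i|AB_{i-1}).
\end{aligned}
$$

Summing over $i$ gives

$$
I'(A;B_n|FZ^n)\le\sum_iH'(Y_i|Z_i)+I'(A;B_0)-H'(\mathbf Y|AB_0). \tag{23}
$$

Under $\mathbb P$, the law of $(A,B_0,\mathbf Y)$ is $p_A\,p_{B_0}\prod_ip(y_i|x_i)$. Expanding the divergence between the two laws of this triple gives

$$
b\ge\mathbb D(\mathbb P'\|\mathbb P)\ge I'(A;B_0)-H'(\mathbf Y|AB_0)-\sum_i\mathbb E'\log p(Y_i|X_i). \tag{24}
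$$

Let $\bar p$ be the average over $i$ of the law of $(X_i,Y_i)$ under $\mathbb P'$. It is within $\zeta'$ of $p_{XY}$, and it is supported on the pairs with $p(y|x)>0$. Combining (22)–(24) with the concavity of conditional entropy, we obtain

$$
R_s\le H(Y|Z)_{\bar p}+\sum_{x,y}\bar p(x,y)\log p(y|x)+o(1),
$$

where the first term is evaluated on $\sum_{x,y}\bar p(x,y)|y\rangle\langle y|\otimes\tau_x$. Let $n\to\infty$ and then $\zeta'\to0$. By continuity,

$$
R_s\le H(Y|Z)-H(Y|X)=I(X;Y)-I(Y;Z)\le I(X;Y)-\Lambda_\alpha(p_{YX})+\epsilon .
$$

Since $\epsilon$ is arbitrary, Theorem 1 is proved. ∎

### B. Completion of Theorems 2 and 3

A code without discussion is a special case of a code with discussion, so $\mathsf C_s\le\mathsf C_{pd}$. If $Y$ is a function of $X$, then $U=Y$ is allowed in (9), and $I(U;Y)=H(Y)=I(X;Y)$. The lower bound then equals (8), which proves (10).

For Part 2 of Theorem 3, apply Lemma 5 with $\epsilon$ so small that $I(U;Z)>R$. By the law of large numbers and Markov's inequality, the codebook has the following two properties with probability tending to one.

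- The sequence $\mathbf X$ generated from it has type within $\zeta$ of $p_X$ with probability $1-o(1)$.
- The average of $\sum_iH(Z|U=u_i)$ over its words is $nH(Z|U)+o(n)$.

By the second property, the output $Z^n$ of the memoryless channel has entropy at most $nR+nH(Z|U)+o(n)$ under the codebook. Under i.i.d. inputs its entropy is $nH(Z)$. The difference is linear in $n$. By (7) with trivial $B$, the two states are separated by a positive constant in trace norm. By the first property and Lemma 5, the attack reproduces both states up to $o(1)$. ∎

## VI. Discussion

The capacity (1) shows that a classical wiretapper who fixes her positions in advance does no better than one whose positions are drawn at random. Theorem 1 and the deterministic case of Theorem 2 give the quantum counterpart. Against a good code, an arbitrary algorithm acting on the whole codeword does no better than a fixed procedure applied to each symbol separately. That procedure is no longer an erasure channel. It may use several rounds, and it depends on the noisy observation and on the input distribution.

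The effect on the rate can be large. For the noiseless binary channel with $\delta=0.01$, classical taps must read essentially the whole codeword to prevent a positive secrecy rate. By Corollary 2, $n/10$ quantum taps suffice.

The one-way capacity for a general noisy main channel is not determined here. The converse in [6] reduces that problem to the Csiszár–Körner theorem. The corresponding reduction through Lemma 5 leads to a wiretap channel with a classical receiver and a quantum wiretapper, and the private information of such channels can be non-additive [29]. We do not claim that either bound in (9) is tight in general.

## VII. Conclusion

We have studied a wiretapper who combines a noisy observation with adaptive unitary queries to the codeword. For finite alphabets and conditionally independent channels, the secrecy capacity has a single-letter formula whenever public discussion is allowed or the main channel is deterministic. The main tool is a soft-covering theorem with a sharp threshold that holds against all query algorithms at once. Open problems include the one-way capacity for noisy main channels, lossy taps, and efficient codes.

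## Appendix A: Proof of Lemma 1

Let $\rho$ and $\sigma$ be admissible, with $\sigma$ positive definite. The support of $\sigma_u$ is that of $L_u$, and it contains the support of $\rho_u$. From (6) and (13),

$$
\operatorname{Tr}(\rho\,\Gamma_\sigma)-f(\rho)=\mathbb D(\rho\|\sigma)-\sum_up(u)\,\mathbb D(\rho_u\|\sigma_u)\ge0 . \tag{25}
$$

The inequality is data processing for the channel $\rho\mapsto\bigoplus_up(u)\rho_u$. Equality holds at $\rho=\sigma$. Thus $f$ is concave on the positive definite admissible states, and by continuity on all admissible states. Differentiating (6) shows that the derivative of $f$ at $\sigma$ in the direction $\rho-\sigma$ is $\operatorname{Tr}((\rho-\sigma)\Gamma_\sigma)$.

Let $\pi=\sum_xp(x)|x\rangle\langle x|\otimes I_E/\dim E$. For $0<\eta<1$, let $\sigma$ maximize $f$ over $(1-\eta)\mathcal K_\alpha(p)+\eta\pi$. This state is positive definite and admissible. First-order optimality gives, for all $\rho\in\mathcal K_\alpha(p)$,

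$$
(1-\eta)\operatorname{Tr}(\rho\,\Gamma_\sigma)+\eta\operatorname{Tr}(\pi\Gamma_\sigma)\le f(\sigma).
$$

By (25), $\operatorname{Tr}(\pi\Gamma_\sigma)\ge f(\pi)\ge0$. By uniform continuity, $f(\sigma)\to\Lambda$ as $\eta\to0$. For small $\eta$ we therefore have

$$
\max_{\rho\in\mathcal K_\alpha(p)}\operatorname{Tr}(\rho\,\Gamma_\sigma)\le\Lambda+\epsilon/2 . \tag{26}
$$

For Hermitian $\rho$, the infimum of $\operatorname{Tr}(\rho\Gamma)$ over $\Gamma\succeq\Gamma_\sigma$ is $\operatorname{Tr}(\rho\Gamma_\sigma)$ if $\rho\succeq0$, and is $-\infty$ otherwise. The left side of (26) thus equals

$$
\max_{\Omega\succeq0,\ \operatorname{Tr}\Omega\le\alpha}\ \ \inf_{\Gamma\succeq\Gamma_\sigma}\Big\{\operatorname{Tr}(\Gamma\rho_p)+\operatorname{Tr}\big(\Omega(O^\dagger\Gamma O-\Gamma)\big)\Big\}.
$$

The objective is affine in each variable, both sets are convex, and the first is compact. By Sion's minimax theorem, the order can be exchanged. The maximum over $\Omega$ is $\operatorname{Tr}(\Gamma\rho_p)+\alpha\beta$, where $\beta=[\lambda_{\max}(O^\dagger\Gamma O-\Gamma)]^+$. Any $\Gamma$ within $\epsilon/2$ of the infimum satisfies (14). ∎

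## Appendix B: Proof of Lemma 2

We have

$$
G_u(s+it)=\sigma_u^{\,it}G_u(s)\sigma^{-it}. \tag{27}
$$

Moreover, $G_u(-\frac12)G_u(-\frac12)^\dagger=\sigma_u^{-1/2}\sigma_u\sigma_u^{-1/2}$ is a projection. This proves the first statement.

Let $\Theta(z)=\sum_up(u)G_u(z)^\dagger G_u(z)$, so that

$$
\|G_{\mathbf u}(z)\Psi\|_{\mathbb E}^2=\langle\Psi,\Theta(z)^{\otimes n}\Psi\rangle .
$$

Near zero,

$$
G_u(z)=L_u^{1/2}+z\big[(\log\sigma_u)L_u^{1/2}-L_u^{1/2}\log\sigma\big]+O(|z|^2).
$$

Since $\sum_up(u)L_u=I$ and $\Gamma_\sigma$ is Hermitian, it follows that

$$
\Theta(s+it)=I+2s\,\Gamma_\sigma+O(|z|^2). \tag{28}
$$

By (27), $\Theta(s+it)=\sigma^{it}\Theta(s)\sigma^{-it}$. Its norm is thus $1+O(s)$, uniformly in $t$. This proves (15).

For (16), take $|z|$ so small that $2s\|\Gamma\|\le\frac12$, and put $D=I+2s\Gamma\succeq\frac12I$. By (28) and $\Gamma_\sigma\preceq\Gamma$, there is a constant $a_1$ such that

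$$
0\preceq\Theta(z)\preceq(1+a_1|z|^2)D,\qquad\text{and hence}\qquad\Theta(z)^{\otimes n}\preceq e^{na_1|z|^2}D^{\otimes n}. \tag{29}
$$

We use $\langle\Psi,D^{\otimes n}\Psi\rangle$ as a potential. Its initial value is $(1+2s\operatorname{Tr}(\Gamma\rho_p))^n$, and the wiretapper's unitaries do not change it. By (14),

$$
O^\dagger DO\preceq D+2s\beta I\preceq\Big(1+\frac{2s\beta}{1-2s\|\Gamma\|}\Big)D .
$$

The tap $\widehat O$ is block diagonal in the index, and each block acts on at most one copy of $\mathcal H$. The other factors of $D^{\otimes n}$ are positive. A tap therefore multiplies the potential by at most the factor in parentheses. After at most $\alpha n$ taps,

$$
\langle\Psi,D^{\otimes n}\Psi\rangle\le\exp\Big(2sn\big[\operatorname{Tr}(\Gamma\rho_p)+\alpha\beta\big]+a_2s^2n\Big)
$$

for a constant $a_2$. Combining this with (14) and (29), and taking square roots, proves (16). ∎

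## Appendix C: Proof of Lemma 3

Let $b\ge2$ be a large constant, to be fixed below, and set

$$
s=b^{-3/2},\qquad t_0=2e/b,\qquad\gamma=n(\Lambda+2\epsilon),\qquad k=\lfloor\epsilon n/b\rfloor .
$$

Take $n$ large enough that $k\ge1$. The function

$$
g(z)=e^{-\gamma z}\Big(\frac{1-e^{-bz}}{bz}\Big)^k
$$

is entire, and $g(0)=1$. The fraction is the average of $e^{-yz}$ over $y\in[0,b]$. Consequently,

$$
|g(z)|\le\min\Big\{1,\frac2{b|z|}\Big\}^k\times
\begin{cases}e^{(\gamma+kb)/2},&\operatorname{Re}z=-\frac12,\\[2pt] e^{-s\gamma},&\operatorname{Re}z=s.\end{cases} \tag{30}
$$

With both lines oriented upward, define

$$
K_{\mathbf u}=-\frac1{2\pi i}\int_{\operatorname{Re}z=-1/2}G_{\mathbf u}(z)g(z)\frac{dz}z,\qquad
T_{\mathbf u}=\frac1{2\pi i}\int_{\operatorname{Re}z=s}G_{\mathbf u}(z)g(z)\frac{dz}z .
$$

For fixed $n$, the function $G_{\mathbf u}$ is bounded in the strip between the lines, by (27). In that strip, $g(z)/z=O(|z|^{-2})$ at infinity. The only pole is at zero, so the residue theorem gives

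$$
K_{\mathbf u}+T_{\mathbf u}=G_{\mathbf u}(0)=L_{\mathbf u}^{1/2}.
$$

On the left line, $\|G_{\mathbf u}(z)\|\le1$. By (30),

$$
\|K_{\mathbf u}\|\le\frac{e^{(\gamma+kb)/2}}{2\pi}\int_{-\infty}^\infty\frac{2\,dt}{b\,(\frac14+t^2)}=\frac2b\,e^{(\gamma+kb)/2}\le e^{n(\Lambda+3\epsilon)/2}.
$$

For the tail, take $b$ so large that $s^2+t_0^2\le z_0^2$. Let $\Psi$ be reachable, and apply the triangle inequality for $\|\cdot\|_{\mathbb E}$ to the integral. Use (16) for $|t|\le t_0$ and (15) for $|t|>t_0$. With (30) and $\gamma\ge0$, this gives

$$
\|T_{\mathbf u}\Psi\|_{\mathbb E}\le\frac{t_0}{\pi s}\exp\Big(-n\big[s\epsilon-a(s^2+t_0^2)\big]\Big)+\frac{e^{asn}}\pi\int_{t_0}^\infty\Big(\frac2{bt}\Big)^k\frac{dt}t .
$$

The integral equals $e^{-k}/k$. The second term is therefore at most $\exp\big(1-n[\epsilon/b-as]\big)$.

As $b\to\infty$, we have $s^2+t_0^2=O(b^{-2})=o(s)$ and $s=o(1/b)$. Both bracketed exponents are thus positive for a sufficiently large fixed $b$. Any positive $c$ smaller than both proves the lemma. ∎

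## Appendix D: Proofs of the Corollaries

### A. The feasible set for binary inputs

In the Fourier basis of the probe, the standard binary tap is $O=I\oplus\Sigma$, where $\Sigma=\sum_x(-1)^x|x\rangle\langle x|\otimes I_E$. The increments in (4) are therefore $\Sigma\Omega'\Sigma-\Omega'$, with $\Omega'\succeq0$ on $\mathcal H$ and $\operatorname{Tr}\Omega'\le\alpha$. Such an increment has zero diagonal blocks and off-diagonal block $-2\Omega'_{01}$.

The least trace of a positive block matrix with off-diagonal block $D$ is $2\|D\|_1$. It is attained by the diagonal blocks $(DD^\dagger)^{1/2}$ and $(D^\dagger D)^{1/2}$. Hence $\mathcal K_\alpha(p)$ consists of the states that have the diagonal blocks of $\rho_p$ and satisfy

$$
\|\rho_{01}-(\rho_p)_{01}\|_1\le\alpha . \tag{31}
$$

By Uhlmann's theorem,

$$
\|(\rho_p)_{01}\|_1=\sqrt{p(0)p(1)}\;\Phi,\qquad\|\rho_{01}\|_1=\sqrt{p(0)p(1)}\;\|\sqrt{\tau_0}\sqrt{\tau_1}\|_1 . \tag{32}
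$$

### B. Proof of Corollary 1

Suppose $\alpha\ge\Phi/2$. For every $p$, the block diagonal part of $\rho_p$ is then feasible. It gives orthogonal states $\tau_0,\tau_1$, and so $I(X;Y|Z)=0$.

Suppose $\alpha<\Phi/2$, and take $p$ uniform. By (31) and (32), no feasible $\rho$ gives orthogonal $\tau_0,\tau_1$. Assume that the minimizing $\rho$ had $I(Y;Z)=I(Y;X)$. Choose $y$ of positive probability with $p_{X|y}\ne p_X$. The channel $x\mapsto\tau_x$ would then preserve $\mathbb D(p_{X|y}\|p_X)$.

By Petz's theorem [30], equality in data processing implies that one channel recovers both inputs from their outputs. Their trace distance would therefore be preserved too. But the channel multiplies that distance by $\frac12\|\tau_0-\tau_1\|_1<1$, a contradiction. So the minimum in (8) is positive. The statement about $\mathsf C_s$ follows from Theorem 2. ∎

### C. Proof of Corollary 2

Take $\varphi_x=\sum_v\sqrt{p(v|x)}\,|v\rangle_E|v\rangle_V$ and $U=Y$. Conjugation by a diagonal unitary on $E$ preserves both $\mathcal K_\alpha(p)$ and $f$. By concavity, we may therefore take $\rho$ block diagonal in $v$.

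For such a state, $Z$ consists of $V$ and, given $V=v$, one of two pure states with some overlap $c_v$. The constraint (31) becomes

$$
\sum_v\sqrt{p(0,v)p(1,v)}\;|1-c_v|\le\alpha . \tag{33}
$$

Replacing $c_v$ by $|c_v|$ preserves the information and does not increase the cost.

Let $p$ be uniform. Symmetry and concavity allow us to take $c_0=c_1$, and (33) then reads $\sqrt{\delta(1-\delta)}\,(1-c_0)\le\alpha$. A pair of pure states can be mapped by a channel to any pair with larger overlap. The optimum is thus $c_0=c_1=c_\alpha$.

The same overlaps satisfy (33) for every $p$, because $\sqrt{p(0)p(1)}\le\frac12$. For this fixed channel, $H(Y|Z)-H(Y|X)$ is concave and symmetric in $p$. Hence the uniform input attains the supremum in (8).

A mixture with weights $t$ and $1-t$ of two pure states with overlap $c_\alpha$ has entropy $s_\alpha(t)$. The probability that $X\ne V$ is $\delta$. It becomes $\delta\nu/(1-\xi)$ given $Y=V$, and $\delta(1-\nu)/\xi$ given $Y\ne V$. Substituting into

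$$
I(X;Y)-I(Y;Z)=h(\xi)-h(\nu)-I(Y;Z|V)
$$

gives (12). ∎

### D. Proof of Corollary 3

Here $E$ is trivial and $I(X;Z)_\rho=H(\rho)$. Let $\alpha\le1-1/q$.

For uniform $p$, (4) gives $\langle\psi_p,\rho\,\psi_p\rangle\ge1-\alpha$. Measuring in a basis that contains $\psi_p$ shows that $H(\rho)\le h(\alpha)+\alpha\log(q-1)$. This proves the lower bound.

For any $p$, take $\Omega=\alpha\rho_p\otimes\pi'$, where $\pi'$ is the uniform mixture of the $q-1$ nontrivial Fourier states of the probe. This choice is feasible and gives the pure states

$$
\sqrt{1-\alpha}\,|0\rangle+\sqrt{\frac\alpha{q-1}}\sum_{k=1}^{q-1}e^{2\pi ikx/q}|k\rangle .
$$

For this channel, $H(X|Z)$ is concave in $p$ and invariant under cyclic shifts. It is therefore at most its value at the uniform input, which is $\log q-h(\alpha)-\alpha\log(q-1)$. This value is zero at $\alpha=1-1/q$, and the capacity is nonincreasing in $\alpha$. ∎

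## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[3] L. H. Ozarow and A. D. Wyner, "Wire-tap channel II," *AT&T Bell Lab. Tech. J.*, vol. 63, 1984.

[4] M. Nafea and A. Yener, "Wiretap channel II with a noisy main channel," in *Proc. IEEE ISIT*, 2015.

[5] Z. Goldfeld, P. Cuff, and H. H. Permuter, "Semantic-security capacity for wiretap channels of type II," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[6] M. Nafea and A. Yener, "A new wiretap channel model and its strong secrecy capacity," arXiv, Jan. 2017; *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[7] Y. Dodis, A. Sahai, and A. Smith, "On perfect and adaptive security in exposure-resilient cryptography," in *Proc. EUROCRYPT*, 2001.

[8] F. Lin, M. Cheraghchi, V. Guruswami, R. Safavi-Naini, and H. Wang, "Secret sharing with binary shares," arXiv:1808.02974.

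[9] I. Damgård, J. Funder, J. B. Nielsen, and L. Salvail, "Superposition attacks on cryptographic protocols," arXiv:1108.6313.

[10] W. van Dam, "Quantum oracle interrogation: Getting all information for almost half the price," in *Proc. IEEE FOCS*, 1998.

[11] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[12] I. Devetak, "The private classical capacity and quantum capacity of a quantum channel," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[13] N. Cai, A. Winter, and R. W. Yeung, "Quantum privacy and quantum wiretap channels," *Probl. Inf. Transm.*, vol. 40, 2004.

[14] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, "Quantum lower bounds by polynomials," *J. ACM*, vol. 48, 2001.

[15] F. Ma, X. Tan, and J. Wright, "Haar random codes attain the quantum Hamming bound, approximately," arXiv:2510.07158.

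[16] R. Špalek, "The multiplicative quantum adversary," in *Proc. IEEE CCC*, 2008.

[17] T. Lee and J. Roland, "A strong direct product theorem for quantum query complexity," *Comput. Complexity*, vol. 22, 2013.

[18] S. Ben-David and M. H. Ebtehaj, "Distributional quantum query complexity," arXiv:2610.06835.

[19] T. Lee, R. Mittal, B. W. Reichardt, R. Špalek, and M. Szegedy, "Quantum query complexity of state conversion," in *Proc. IEEE FOCS*, 2011.

[20] A. Belovs and D. Yolcu, "One-way ticket to Las Vegas and the quantum adversary," arXiv:2301.02003.

[21] D. Yolcu, "The adversary bound revisited: From optimal query algorithms to optimal control," arXiv preprint, 2022.

[22] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[23] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

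[24] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[25] A. Winter, "Tight uniform continuity bounds for quantum entropies: Conditional entropy, relative entropy distance and energy constraints," *Commun. Math. Phys.*, vol. 347, 2016.

[26] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[27] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[28] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[29] A. Tikku, M. Berta, and J. M. Renes, "Non-additivity in classical-quantum wiretap channels," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, 2020.

[30] D. Petz, "Sufficiency of channels over von Neumann algebras," *Quart. J. Math.*, vol. 39, 1988.
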